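# Conjugacy Theorems for Asymptotically Nonexpansive Mappings in the Intermediate Sense in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a self-mapping of a subset $C$ of a real Hilbert space such that
$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+c_n$$
for null sequences $\{\gamma_n\}$ and $\{c_n\}$. We ask whether a change of variables turns $S$ into a nonexpansive mapping on a subset of a Hilbert space. If $S$ is continuous and $C$ is separable, a homeomorphism always does. A uniform homeomorphism need not: for every strictly positive $\{\gamma_n\}$, however fast it decays, there is a counterexample on the unit ball of $\ell_2$ with $c_n=0$. If $S$ is an affine mapping of the whole space and $\sum\gamma_n/n<\infty$, an equivalent inner product suffices. The last result comes from a similarity theorem: a bounded linear operator $T$ with $\prod_j\max\{1,\|T^{2^j}\|\}<\infty$ is similar to a contraction.

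**Keywords:** Asymptotically nonexpansive mapping in the intermediate sense; Conjugacy; Uniform embedding; Similarity to a contraction; Isometric dilation.

**AMS subject classifications.** 47H09, 47A65, 46B80.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C$ is a nonempty subset of $H$, and $F(S)$ is the fixed point set of a mapping $S:C\to C$. The mapping is *nonexpansive* if it increases no distance. It is *asymptotically nonexpansive in the intermediate sense* [2, 17] if, for some null sequences $\{\gamma_n\}$ and $\{c_n\}$ in $[0,\infty)$,
$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+c_n,\qquad\forall x,y\in C,\ n\ge1.\tag{1}$$
The case $c_n=0$ gives the *asymptotically nonexpansive* mappings of Goebel and Kirk [7].

We say that $S$ is *conjugate to a nonexpansive mapping* if there is an injection $\Phi$ of $C$ into some Hilbert space with
$$\|\Phi Sx-\Phi Sy\|\le\|\Phi x-\Phi y\|,\qquad\forall x,y\in C.\tag{2}$$
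The conjugacy is *topological*, *uniform* or *bi-Lipschitz* when $\Phi$ and $\Phi^{-1}$ are both continuous, uniformly continuous or Lipschitz, respectively. The set $\Phi(C)$ need not be convex.

Many convergence theorems have been carried over from nonexpansive mappings to the class (1). For example, Naraghirad, Wong and Yao [13] extended the hybrid extragradient-like method of Ceng, Hadjisavvas and Wong [3] to uniformly continuous mappings satisfying (1) with $\sum\gamma_n<\infty$. The reason given for such extensions is that a mapping in the larger class need not be nonexpansive. This leaves open whether it is nonexpansive in other coordinates. It is certainly nonexpansive for the metric $\sup_{n\ge0}\|S^nx-S^ny\|$, a familiar device [8], but that metric need not embed isometrically in a Hilbert space. The recent sharp theorems of Ma [12] and of Tingley and Tingley [20] on mappings with uniformly Lipschitz iterates concern the existence of fixed points, and do not address this question.

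For a linear operator and a linear $\Phi$, the question is Sz.-Nagy's problem of similarity to a contraction. The answer is positive if the spectral radius is less than one [16] or, more generally, if some power is a contraction. Bounded powers do not suffice [5, 11]; see also [10]. Paulsen [14] characterized similarity by complete polynomial boundedness, and Pisier [15] showed that polynomial boundedness is weaker. The closest sufficient conditions known to us are those of Holbrook [9] and Badea [1], which compare the powers of the operator, in a square-summable sense, with those of a given contraction.

We answer the question for nonlinear mappings and give a criterion for linear ones that involves only norms of powers.

- Theorem 1 and Corollary 2 show that, with $c_n=0$, a prescribed sequence $\{\gamma_n\}$ forces uniform conjugacy if and only if one of its terms is zero. So no summability condition reduces the class in [13] to nonexpansive mappings by a uniform change of variables.
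- Theorem 3 shows that $\prod_j\max\{1,\|T^{2^j}\|\}<\infty$ implies similarity to a contraction. This is optimal among nonincreasing bounds on the dyadic powers. It covers affine mappings of $H$ with $\sum\gamma_n/n<\infty$.
- Theorem 6 gives a topological conjugacy for every continuous mapping satisfying (1) on a separable set.

One case remains undecided. For affine mappings with $\gamma_n=(\log(n+1))^{-\beta}$, an equivalent inner product always suffices if $\beta>1$ and may fail to exist if $0<\beta\le1/2$. We do not settle $1/2<\beta\le1$.

## 2. Conjugacy theorems

The *variance* of a finite family $z_1,\dots,z_p$ in a Hilbert space, with mean $\bar z$, is
$$\frac1p\sum_j\|z_j-\bar z\|^2=\frac1{2p^2}\sum_{j,l}\|z_j-z_l\|^2.\tag{3}$$
If two families of equal size have means $\bar z,\bar z'$ and variances $V,V'$, then the combined family has variance
$$\tfrac12(V+V')+\tfrac14\|\bar z-\bar z'\|^2.\tag{4}$$
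The use of such quadratic relations to rule out uniform embeddings goes back to Enflo [4].

**Theorem 1.** *Let $\{\gamma_n\}$ be any null sequence of strictly positive numbers, and let $B$ be the closed unit ball of $\ell_2$. There is a mapping $S:B\to B$ such that*

(i) $\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2$ *for all $x,y\in B$ and $n\ge1$;*

(ii) $F(S)=\{0\}$, *and $S^nx\to0$ for every $x\in B$;*

(iii) *every uniformly continuous mapping $\Phi$ from $B$ into a Hilbert space that satisfies (2) has*
$$\inf\{\|\Phi x-\Phi y\|:\ x,y\in B,\ \|x-y\|\ge1/5\}=0.$$

*In particular, $S$ is not uniformly conjugate to a nonexpansive mapping.*

*Proof.* The mapping will record a small amount of information in phases that its next application erases. This barely affects the Lipschitz constants of the iterates, but under (2) its cost accumulates.

**Step 1.** We construct $S$ and prove (ii).

For each integer $r\ge6$ choose a positive integer $m_r$ so large that $\eta_r=1/(2m_r)$ satisfies
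$$\exp(2r^2\eta_r^2)\le1+\gamma_n,\qquad1\le n\le r^2.\tag{5}$$
Put $q_r=\exp(-\eta_r^2)$. Let $W_r$ be the set of finite words in the letters $0,\dots,m_r-1$, including the empty word, and let $W$ be the disjoint union of the sets $W_r$. The word $v$ followed by the letter $k$ is written $vk$.

Identify $\ell_2$ with the real Hilbert space of square-summable pairs $x=(u,s)$, where $u=(u_v)_{v\in W}$ has complex entries and $s=(s^r_j)_{r\ge6,\,j\ge1}$ has real entries. For $v\in W_r$ set
$$t_v(u)=\Big(\sum_k|u_{vk}|^2\Big)^{1/2},\qquad a_v(u)=\frac1{t_v(u)}\Big(\sum_kk^2\eta_r^2|u_{vk}|^2\Big)^{1/2},$$
with $a_v(u)=0$ when $t_v(u)=0$. Also set
$$b_r(s)=\eta_r\min\Big\{1,\ r\Big(\sum_{j\text{ odd}}|s^r_j|^2\Big)^{1/2}\Big\}.$$
Define $S(u,s)=(u',s')$ by
$$\begin{cases}u'_v=t_v(u)\exp\big(i\,[a_v(u)+b_r(s)]\big),&v\in W_r,\\[2pt] (s')^r_j=q_r\big(|s^r_{2j}|^2+|s^r_{2j+1}|^2\big)^{1/2},&j\ge1.\end{cases}\tag{6}$$
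By induction,
$$\|S^nx\|^2\le\sum_{\operatorname{length}(v)\ge n}|u_v|^2+\sum_r\sum_{j\ge2^n}|s^r_j|^2 .$$
Hence $S$ maps $B$ into $B$, and (ii) holds.

**Step 2.** We prove (i).

Let $x=(u,s)$ and $\tilde x=(\tilde u,\tilde s)$ lie in $B$, and put $\sigma_r=\|s^r-\tilde s^r\|$. Write $|u|$ for the vector $(|u_v|)_{v\in W}$. The triangle inequality gives
$$\big\||u'|-|\tilde u'|\big\|\le\big\||u|-|\tilde u|\big\|\le\|u-\tilde u\|,\qquad\|(s')^r-(\tilde s')^r\|\le q_r\sigma_r.\tag{7}$$

Fix $v\in W_r$. Let $p=(|u_{vk}|)_k$ and $\tilde p=(|\tilde u_{vk}|)_k$, with norms $t$ and $\tilde t$. Suppose first that $t\tilde t>0$. Since $k\eta_r\le1/2$,
$$|a_v(u)-a_v(\tilde u)|\le\tfrac12\|p/t-\tilde p/\tilde t\|,\qquad|b_r(s)-b_r(\tilde s)|\le r\eta_r\sigma_r.$$
For unit vectors $\xi,\tilde\xi$ one has $\|t\xi-\tilde t\tilde\xi\|^2=(t-\tilde t)^2+t\tilde t\|\xi-\tilde\xi\|^2$. Using this twice, we get
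$$\begin{aligned}|u'_v-\tilde u'_v|^2&\le(t-\tilde t)^2+t\tilde t\Big(\tfrac12\|p/t-\tilde p/\tilde t\|^2+2r^2\eta_r^2\sigma_r^2\Big)\\&\le\|p-\tilde p\|^2+2r^2\eta_r^2\sigma_r^2\,t\tilde t.\end{aligned}$$
The final bound also holds when $t\tilde t=0$. Since $\sum_vt_v(u)t_v(\tilde u)\le1$, summation gives
$$\|u'-\tilde u'\|^2\le\big\||u|-|\tilde u|\big\|^2+2\sum_rr^2\eta_r^2\sigma_r^2.\tag{8}$$

Apply (7) to the first $n-1$ iterations, and (7) and (8) to the last one. This yields
$$\|S^nx-S^n\tilde x\|^2\le\|u-\tilde u\|^2+\sum_r(1+2r^2\eta_r^2)\,q_r^{2(n-1)}\sigma_r^2.$$
The coefficient of $\sigma_r^2$ is at most $\exp\big(2\eta_r^2(r^2-n+1)\big)$. This is at most $1$ if $n>r^2$, and at most $1+\gamma_n$ otherwise, by (5). Thus (i) holds.

**Step 3.** We derive a variance inequality from (2).

Fix $r$, write $m,\eta,q$ for $m_r,\eta_r,q_r$, and put $L=\eta^{-2}=4m^2$. Let $v\in W_r$ have length $n\le L$, let $\theta\in\mathbb R$, and let $2^n\le j<2^{n+1}$. Denote by $x(v,\theta,j)$ the point whose only nonzero coordinates are
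$$u_v=\tfrac12e^{i\theta},\qquad s^r_j=q^{-n}/r.$$
It lies in $B$, because $1\le q^{-n}\le e$ and $r\ge6$. If $n<L$, then (6) gives
$$S\,x(vk,\theta,2j+\epsilon)=x\big(v,(k+\epsilon)\eta,j\big),\qquad\epsilon\in\{0,1\}.\tag{9}$$

Let $\Phi$ satisfy (2). Let $z(v,\theta)$ and $V(v,\theta)$ be the mean and variance of the family $\big(\Phi x(v,\theta,j)\big)_j$, and put $V(v)=\inf_\theta V(v,\theta)$. By (2), (3) and (9), $V(vk,\theta)$ is at least the variance of the family obtained by combining those for $(v,k\eta)$ and $(v,(k+1)\eta)$. This holds for every $\theta$, so (4) gives
$$V(vk)\ge V(v)+\tfrac14\big\|z(v,k\eta)-z(v,(k+1)\eta)\big\|^2.\tag{10}$$

**Step 4.** We prove (iii).

Suppose that $\Phi$ is uniformly continuous and that the infimum in (iii) is $c>0$. Choose $r$ so large that $\|x-y\|\le4/r$ implies $\|\Phi x-\Phi y\|\le c/4$. For fixed $v$ and $\theta$, the points $x(v,\theta,j)$ are within $\sqrt2\,e/r<4/r$ of one another. Consequently
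$$\|z(v,\theta)-\Phi x(v,\theta,j)\|\le c/4,\qquad V(v)\le c^2/16.\tag{11}$$

The points $x(v,0,j)$ and $x(v,1/2,j)$ are at distance $\sin(1/4)>1/5$. Hence $\|z(v,0)-z(v,1/2)\|\ge c/2$. Since $m\eta=1/2$, some letter $k$ satisfies
$$\big\|z(v,k\eta)-z(v,(k+1)\eta)\big\|\ge\frac c{2m}=c\eta.$$
By (10), every word $v$ of length less than $L$ therefore has an extension with $V(vk)\ge V(v)+c^2\eta^2/4$. Starting from the empty word and extending $L$ times, we reach a word with $V(v)\ge c^2/4$. This contradicts (11). $\square$

**Corollary 2.** *For a null sequence $\{\gamma_n\}$ in $[0,\infty)$, the following are equivalent.*

(i) *Every self-mapping of a subset of a Hilbert space satisfying (1) with $c_n=0$ is bi-Lipschitz conjugate to a nonexpansive mapping.*

(ii) *Every such self-mapping of the closed unit ball of $\ell_2$ is uniformly conjugate to a nonexpansive mapping.*

(iii) *$\gamma_N=0$ for some $N$.*

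*Proof.* Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 1. If $\gamma_N=0$, then $\Phi x=(x,Sx,\dots,S^{N-1}x)\in H^N$ is bi-Lipschitz and satisfies (2). $\square$

We turn to linear operators. For a bounded operator $A$ on a Hilbert space $X$, let $\kappa(A)\in[1,\infty]$ be the infimum of the numbers $K\ge1$ for which there is a Hilbert norm $\|\cdot\|_*$ with
$$\|x\|^2\le\|x\|_*^2\le K\|x\|^2,\qquad\|Ax\|_*\le\|x\|_*,\qquad\forall x\in X.\tag{12}$$
Equivalently, some operator $Q$ satisfies $I\le Q\le KI$ and $A^*QA\le Q$. By weak operator compactness, a finite infimum is attained. The operator $A$ is similar to a contraction exactly when $\kappa(A)<\infty$.

We shall use the quotient norm argument that is standard in similarity theory (cf. [9, 14]). Let $A'$ be a contraction on a Hilbert space $Y$, and let $\Psi:Y\to X$ be linear with $\Psi A'=A\Psi$. Suppose that $\|\Psi y\|^2\le\alpha\|y\|^2$ for all $y$, and that each $x\in X$ has a preimage $y$ with $\|y\|^2\le\beta\|x\|^2$. Then
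$$\kappa(A)\le\alpha\beta,\tag{13}$$
as one sees by taking $\|x\|_*^2=\alpha\min\{\|y\|^2:\Psi y=x\}$.

**Theorem 3.** *Let $T$ be a bounded linear operator on a real or complex Hilbert space $H$. If*
$$M=\prod_{j=0}^\infty\max\{1,\|T^{2^j}\|\}<\infty,$$
*then $T$ is similar to a contraction, and $\kappa(T)\le4\exp(28M^2\log M)$.*

*Proof.* Let $H_j$ be the space $H$ with the equivalent Hilbert norm
$$\|h\|_j^2=2^{-j}\sum_{0\le l<2^j}\|T^lh\|^2,$$
and let $\|T\|_j$ be the corresponding operator norm. Put $b_j=2M^2\log\max\{1,\|T^{2^j}\|\}$, so that $\sum_jb_j=2M^2\log M$.

**Step 1.** We claim that $\|T\|_j^2\le1+2^{-j}b_j$.

Binary expansion gives $\|T^n\|\le M$ for all $n$. Let $N=2^j$ and $a=\max\{1,\|T^N\|\}$. Since $\|T^Nh\|\le M\|T^lh\|$ for $l<N$, we have $\|T^Nh\|\le M\|h\|_j$. Therefore
$$\|Th\|_j^2-\|h\|_j^2=\frac{\|T^Nh\|^2-\|h\|^2}N\le\frac{1-a^{-2}}N\|T^Nh\|^2\le\frac{b_j}N\|h\|_j^2.$$

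**Step 2.** We define the quantities used in the induction.

Let $\delta\ge0$ and $\|T\|_j^2\le1+\delta$. Call a linear mapping $D$ from $H$ into a Hilbert space $E$ a *$(j,\delta)$-defect map* if
$$\|Dh\|^2=(1+\delta)\|h\|_j^2-\|Th\|_j^2,\qquad\forall h\in H.$$
One exists because the right side is a bounded nonnegative quadratic form. For $m\ge1$ define an operator on $H_j\oplus E^m$ by
$$A[D,m](h,e_1,\dots,e_m)=(Th,Dh,e_1,\dots,e_{m-1}),$$
and let $A[D,0]=T$. For $\delta=0$ this is a truncation of the usual isometric dilation [19], and is a contraction.

Any two $(j,\delta)$-defect maps differ by a unitary operator between the closures of their ranges. The orthogonal complement of the range contributes to $A[D,m]$ only a direct summand that is a contraction. Hence
$$\kappa_j(\delta,m):=\kappa(A[D,m])$$
does not depend on the choice of $D$.

**Step 3.** Let $N=2^j$ and $\|T\|_j^2\le1+\delta$. We claim that
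$$\kappa_j(\delta,m)\le(1+\delta)^N\kappa_{j+1}(\delta,m+N).\tag{14}$$

Let $D$ be a $(j,\delta)$-defect map. Since $\|h\|_{j+1}^2=\frac12(\|h\|_j^2+\|T^Nh\|_j^2)$, the mapping
$$D'h=(Dh,DT^Nh)/\sqrt2\in E\oplus E$$
is a $(j+1,\delta)$-defect map. Let $A=A[D,m+N]$ act on $Y=H_j\oplus E^{m+N}$. For $y=(h,e_1,\dots,e_{m+N})$ we have
$$A^Ny=(T^Nh,DT^{N-1}h,\dots,Dh,e_1,\dots,e_m)=:(T^Nh,\tilde e_1,\dots,\tilde e_{m+N}).$$
Define $U:Y\to H_{j+1}\oplus(E\oplus E)^{m+N}$ by
$$Uy=\Big(h,\frac{(e_1,\tilde e_1)}{\sqrt2},\dots,\frac{(e_{m+N},\tilde e_{m+N})}{\sqrt2}\Big).$$
Then
$$UA=A[D',m+N]\,U,\qquad\|Uy\|^2=\tfrac12\big(\|y\|^2+\|A^Ny\|^2\big).$$

Let $\Psi:Y\to H_j\oplus E^m$ delete the last $N$ coordinates, so that $\Psi A=A[D,m]\Psi$. Telescoping gives $\|A^Ny\|^2=\|\Psi y\|^2+\delta\sum_{l<N}\|T^lh\|_j^2$. Hence
$$\|\Psi y\|^2\le\|A^Ny\|^2\le(1+\delta)^N\|\Psi y\|^2.$$

Take a norm $\|\cdot\|_*$ as in (12) for $A[D',m+N]$, with $K=\kappa_{j+1}(\delta,m+N)$. Give $Y$ the equivalent Hilbert norm $\|Uy\|_*$. In this norm $A$ is a contraction, and $\|\Psi y\|\le\|Uy\|\le\|Uy\|_*$. If the last $N$ coordinates of $y$ vanish, then
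$$\|Uy\|_*^2\le K(1+\delta)^N\|\Psi y\|^2.$$
Now (13) gives (14).

**Step 4.** Let $0\le\delta'\le\delta$, $\|T\|_j^2\le1+\delta'$, $m\ge1$ and $\tau=m(\delta-\delta')$. We claim that
$$\kappa_j(\delta,m)\le e^{6\tau}\max\{4,\kappa_j(\delta',m)\}.\tag{15}$$
The constant $4$ enters only through a maximum, so it will not accumulate in the induction.

We may assume that $K=\max\{4,\kappa_j(\delta',m)\}$ is finite. Let $D$ be a $(j,\delta')$-defect map, and let $A=A[D,m]$ act on $X=H_j\oplus E^m$. Let $R:X\to H_j$ be the first coordinate, and put $\sigma=\sqrt{\delta-\delta'}$. Then $h\mapsto(Dh,\sigma h)\in E\oplus H_j$ is a $(j,\delta)$-defect map. After reordering coordinates, we get $\kappa_j(\delta,m)=\kappa(\widehat A)$, where
$$\widehat A(x,g_1,\dots,g_m)=(Ax,\sigma Rx,g_1,\dots,g_{m-1})\qquad\text{on }X\oplus H_j^m.$$

Let $X_*$ be $X$ with a norm satisfying (12) for $A$ and $K$. On $Z=X_*\oplus X_*\oplus\cdots$ consider the isometry
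$$J(z_0,z_1,\dots)=\big(Az_0,(I-A^*A)^{1/2}z_0,z_1,\dots\big),$$
where the adjoint is taken in $X_*$. With $Pz=z_0$ we have $PJ=AP$. Define $\Gamma:Z\to H_j^m$ by
$$\Gamma z=\sigma\big(RPJ^{*}z,\ RPJ^{*2}z,\ \dots,\ RPJ^{*m}z\big).$$
Then $\|\Gamma z\|^2\le\tau\|z\|^2$. Since $J^*J=I$,
$$\Gamma Jz=\big(\sigma RPz,(\Gamma z)_1,\dots,(\Gamma z)_{m-1}\big).\tag{16}$$

Give $Y=Z\oplus H_j^m$ the norm $\|(z,g)\|_Y^2=\|z\|^2+2\|g\|^2$, and set
$$A'(z,g)=(Jz,0,g_1,\dots,g_{m-1}),\qquad\Psi(z,g)=(Pz,\ g+\Gamma z).$$
The operator $A'$ is a contraction, and $\Psi A'=\widehat A\Psi$ by (16). In the original norm of $X\oplus H_j^m$,
$$\|\Psi(z,g)\|^2\le\|z\|^2+2\|g\|^2+2\tau\|z\|^2\le(1+2\tau)\|(z,g)\|_Y^2.$$
A given $(x,g)$ has the preimage $(z,g-\Gamma z)$ with $z=(x,0,0,\dots)$. Since $K\ge4$,
$$\|(z,g-\Gamma z)\|_Y^2\le(1+4\tau)\|z\|^2+4\|g\|^2\le(1+4\tau)K\big(\|x\|^2+\|g\|^2\big).$$
Thus (13) gives $\kappa(\widehat A)\le(1+2\tau)(1+4\tau)K$, and (15) follows.

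**Step 5.** We combine the estimates.

Assume first that $\|T^{2^p}\|\le1$ for some $p\ge1$. Then $\|T\|_p\le1$ by Step 1. For $0\le j\le p$ put
$$\delta_j=\sum_{j\le l<p}2^{-l}b_l,\qquad K_j=\max\{4,\kappa_j(\delta_j,2^j-1)\}.$$
These are well defined by Step 1, and $K_p=4$ because $\delta_p=0$. For $j<p$, apply (14) and then (15) at level $j+1$, where $\tau=(2^{j+1}-1)2^{-j}b_j\le2b_j$. This gives
$$K_j\le\exp(2^j\delta_j+12b_j)\,K_{j+1}.$$
Since $\sum_j2^j\delta_j\le2\sum_lb_l$, we obtain
$$\kappa(T)\le K_0\le4\exp\Big(14\sum_lb_l\Big)=4\exp(28M^2\log M)=:K.$$

In general, apply this to $\lambda T$ with $0<\lambda<1$. Its large powers are contractions, and its product of dyadic norms is at most $M$. We get operators $Q_\lambda$ with $I\le Q_\lambda\le KI$ and $\lambda^2T^*Q_\lambda T\le Q_\lambda$. A weak operator cluster point $Q$, as $\lambda\uparrow1$, satisfies $I\le Q\le KI$ and $T^*QT\le Q$. $\square$

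**Corollary 4.** *Let $S:H\to H$ be affine and satisfy (1) with $\sum_n\gamma_n/n<\infty$. Then $S$ is nonexpansive for an equivalent Hilbert norm on $H$. In particular, this holds when $\sum_n\gamma_n<\infty$.*

*Proof.* Let $T$ be the linear part of $S$. Scaling $x-y$ in (1) gives $\|T^n\|^2\le1+\gamma_n$. Let $N=2^j\ge4$. For $0<l<N$ we have
$$2\log\max\{1,\|T^N\|\}\le\gamma_l+\gamma_{N-l}.$$
Averaging over $N/4<l\le N/2$ bounds the left side by $8\sum_{N/4<l<N}\gamma_l/l$. Each $l$ occurs in at most two of these sums, so Theorem 3 applies. $\square$

The next result shows how far the hypotheses are needed. Part (ii) is a weighted form of Foguel's example [5], treated along the lines of Lebow [11].

**Proposition 5.** (i) *Let $a_0\ge a_1\ge\dots\ge1$. Every operator on $\ell_2$ with $\|T^{2^j}\|\le a_j$ for all $j$ is similar to a contraction if and only if $\prod_ja_j<\infty$.*

(ii) *Let $\{\gamma_n\}$ be a nonincreasing null sequence with $\sum_n\gamma_n^2/n=\infty$. There is an operator on $\ell_2$ with $\|T^n\|^2\le1+\gamma_n$ for all $n$ that is not similar to a contraction.*

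*Proof.* (i) Sufficiency is Theorem 3. Conversely, let $w(n)$ be the product of the $a_j$ over the positions $j$ of the ones in the binary expansion of $n$. Adding $2^j$ creates exactly one new digit one, in a position at least $j$. Hence $w(n+2^j)\le a_jw(n)$. The weighted shift $Te_n=\frac{w(n+1)}{w(n)}e_{n+1}$, $n\ge0$, thus satisfies $\|T^{2^j}\|\le a_j$. If $\prod_ja_j=\infty$, then $\|T^ne_0\|=w(n)$ is unbounded.

(ii) For $k\ge1$ put $n_k=2\cdot4^k+1$ and $\beta_k=\sqrt{1+\gamma_{n_k}}-1$. By monotonicity, $\sum\beta_k^2=\infty$. Let $Ue_n=e_{n+1}$ for $n\ge0$. Let $X$ be diagonal, with entry $\beta_k$ at $4^k$ and zero elsewhere. Define $T(x,y)=(U^*x+Xy,Uy)$. Then $T^n(x,y)=(U^{*n}x+X_ny,U^ny)$, where
$$X_n=\sum_{l=0}^{n-1}U^{*(n-1-l)}XU^l.$$

The $k$th nonzero entry of $X$ contributes to $X_n$ the mapping $e_b\mapsto\beta_ke_{n_k-n-b}$ on the index set
$$I_k=\{b:\ 0\le b\le4^k,\ \ 0\le n_k-n-b\le4^k\},$$
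and $b\mapsto n_k-n-b$ permutes $I_k$. If $I_k\ne\emptyset$, then $n\le n_k$, and for $l>k$ every element of $I_l$ is at least $4^l-2\cdot4^k>4^k$. So these sets are disjoint, and
$$\|T^n\|\le1+\sup\{\beta_k:n_k\ge n\}\le\sqrt{1+\gamma_n}.$$

Moreover, $\langle X_ne_0,e_0\rangle$ equals $\beta_k$ for $n=n_k$ and vanishes for all other $n$. If $T$ were similar to a contraction, von Neumann's inequality [19] for its complexification would give
$$\Big|\sum_k\beta_k\hat f(n_k)\Big|\le\mathrm{const}\cdot\sup_{|z|\le1}|f(z)|$$
for all polynomials $f$. Since $n_{k+1}\ge3n_k$, every square-summable sequence has the form $(\hat g(n_k))_k$ for a bounded analytic function $g$ on the disc [6]. Applying the inequality to the Fejér means of $g$ shows that $\sum\beta_kv_k<\infty$ for every nonnegative $v\in\ell_2$. This contradicts $\sum\beta_k^2=\infty$. $\square$

Finally, we show that uniformity cannot be dropped from the conclusion of Theorem 1. Call a kernel on $C\times C$ *Hilbertian* if it has the form $\|\Phi x-\Phi y\|^2$ with $\Phi$ taking values in a Hilbert space. By Schoenberg's theorems [18], this class is closed under sums, positive multiples, pointwise limits and the operation $k\mapsto1-e^{-k}$.

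**Theorem 6.** *Let $C$ be a nonempty separable subset of $H$, and let $S:C\to C$ be continuous and asymptotically nonexpansive in the intermediate sense. Then $S$ is topologically conjugate to a nonexpansive mapping.*

*Proof.* Call a kernel $k$ *admissible* if it is continuous, Hilbertian and satisfies $k(Sx,Sy)\le k(x,y)$. If $k_1,k_2,\dots$ are admissible, so is $\sum_l2^{-l}(1-e^{-k_l})$. It therefore suffices to find countably many admissible kernels such that
$$k_l(y_p,x)\to0\ \text{ for every }l\quad\Longrightarrow\quad y_p\to x\qquad(p\to\infty).\tag{17}$$

**Step 1.** We introduce two distances.

Put $d(x,y)=\sup_{n\ge0}\|S^nx-S^ny\|$. Inequality (1) controls the large iterates and continuity controls the finitely many others, so $d$ induces the norm topology. Clearly $S$ is nonexpansive for $d$.

By (1), $\limsup_n\|S^nx-S^ny\|\le\|S^mx-S^my\|$ for every $m\ge0$. Hence the limit $L(x,y)=\lim_n\|S^nx-S^ny\|$ exists. It is a pseudometric, and
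$$L(Sx,Sy)=L(x,y)\le\|x-y\|,\qquad d(S^nx,S^ny)\to L(x,y).$$
Our first admissible kernel is $L^2$.

The others come from functions $g:C\to\mathbb R$. If $\tilde g(y)=(g(S^ny))_{n\ge0}$ defines a continuous mapping into $\ell_2$, then $\|\tilde g(x)-\tilde g(y)\|^2$ is admissible and dominates $|g(x)-g(y)|^2$.

Let $\rho(x)=\inf_{n\ge1}d(x,S^nx)$ and $\mathcal R=\{x:\rho(x)=0\}$. The function $\rho$ is continuous, and $S\mathcal R\subset\mathcal R$.

**Step 2.** We obtain (17) for $x\notin\mathcal R$.

For $a$ in a countable dense subset of $C\setminus\mathcal R$, set
$$g_a(y)=\max\{0,\rho(a)/2-d(y,a)\}.$$
If $g_a(y)$ and $g_a(S^ny)$ were both positive with $n\ge1$, then $d(a,S^na)\le d(a,S^ny)+d(y,a)<\rho(a)$, which is impossible. Thus $\tilde g_a(y)$ has at most one nonzero entry, and $\tilde g_a$ is $\sqrt2$-Lipschitz for $d$.

Suppose that $g_a(y_p)\to g_a(x)$ for every $a$. For $a$ sufficiently close to $x$ we have $g_a(x)>0$, so $\limsup_pd(y_p,x)\le2d(x,a)$. Letting $a\to x$ gives $y_p\to x$.

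**Step 3.** We claim that $\|x-y\|\le3L(x,y)$ for $x,y\in\mathcal R$.

Each point of $\mathcal R$ is the $d$-limit of its own iterates along a sequence of exponents tending to infinity. Using such a sequence for $y$, we get $\|S^ny-y\|=L(S^ny,y)$ for every $n$. Hence $\|S^ny-y\|\le2L(x,y)+\|S^nx-x\|$, and
$$\|x-y\|\le2\|S^nx-x\|+\|S^nx-S^ny\|+2L(x,y).$$
Now let $n\to\infty$ along such a sequence for $x$.

**Step 4.** We obtain (17) for $x\in\mathcal R$.

We may assume that $\mathcal R\ne\emptyset$. The function $\varphi(y)=d(y,\mathcal R)-L(y,\mathcal R)$ is nonnegative and $2$-Lipschitz for $d$. For $w\in\mathcal R$ and $m\ge0$,
$$\limsup_nd(S^ny,\mathcal R)\le\lim_nd(S^{n+m}y,S^nw)=L(S^my,w).$$
Taking the infimum over $w$ and $m$ shows that $\varphi(S^ny)\to0$.

For $l\ge1$ let $h_l=\max\{0,\varphi-1/l\}$. On the $d$-ball of radius $1/(4l)$ about any point, all entries of $\tilde h_l$ beyond a fixed index vanish. So $\tilde h_l$ is continuous into $\ell_2$.

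Suppose that $L(y_p,x)\to0$ and that $h_l(y_p)\to h_l(x)=0$ for every $l$. Then $d(y_p,\mathcal R)\to0$. Choose $w_p\in\mathcal R$ with $d(y_p,w_p)\to0$. By Step 3, $\|w_p-x\|\le3L(w_p,x)\to0$, and hence $y_p\to x$. $\square$
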